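# CONSISTENCY UNDER CROSS-ENTROPY: SHARP SAMPLEWISE RISK BOUNDS AND OPTIMAL TUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SIGMA trains with cross-entropy and a quadratic consistency penalty, but its risk-reduction theorem concerns a squared-loss proxy. We extend the theorem to the cross-entropy objective itself, with fixed features. If the best predictor is equivariant, the penalty multiplies the excess cross-entropy by at most $\min\{e^\beta-\beta,\,1+\beta/\ln2\}$ for every label realization, where $\beta$ is the largest log-probability error of the penalized fit. An explicit margin gives strict improvement, and the constant $1/\ln 2$ is optimal. We also show that the path of a smooth convex loss under a quadratic penalty carries a superadditive divergence. As a result, $N$ development examples match the best coefficient in $[0,\infty]$ up to $O((1+\ln\chi)/N)$, where $\chi$ compares training and test curvature. This holds for unseen inputs and arbitrary equivariance mismatch, has no dependence on dimension or on the penalty spectrum, and is minimax optimal.

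## 1 INTRODUCTION

A consistency penalty asks a model to agree with itself across two views of one labeled input. The SIGMA paper (Anonymous, 2027) applies this idea to edited task guidance and supports it with a fixed-feature result, its Theorem 4.1. Under squared loss and exact equivariance, the penalty never increases the error at the training inputs, whatever the noise. Under mismatch, a fixed coefficient helps when it removes more variance than it adds squared bias.

That argument depends on *the fit being a linear function of the labels*. Cross-entropy fits are nonlinear, have no common eigenbasis across coefficients, and are judged by an asymmetric divergence. The mismatch criterion also involves the unknown bias. The SIGMA paper leaves validation-selected coefficients and new inputs to separate analysis (its Appendices B.3 and B.7).

Our question is: *How much of the guarantee survives under cross-entropy, and what does it cost to obtain the best available gain without knowing the mismatch?* The paper makes three contributions.

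- **Sharp samplewise risk bound.** We prove an exact contraction identity for smooth convex losses and a bound on the excess cross-entropy with the optimal leading constant (Theorems 4.2 and 5.1). The identity contains the equivariant part of SIGMA's theorem.
- **Geometry of nonlinear paths.** A weighted sum of two Bregman divergences is superadditive along the regularization path (Lemma 4.1). This replaces the spectral ordering used for linear smoothers.
- **Optimal adaptation to mismatch.** We prove an oracle inequality over the whole path, with leading constant one and no factor of $\ln N$, together with a matching lower bound (Theorems 4.3 and 5.2).

## 2 RELATED WORK

**Consistency and equivariance.** Elesedy & Zaidi (2021) prove strict gains from equivariance under squared loss, and Chen et al. (2020) study variance reduction by group averaging. Yang et al. (2023) compare consistency regularization with augmentation. Their exact comparison is for linear regression, and their bound under mismatch uses an oracle coefficient. We use SIGMA's paired model and treat both losses.

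**Bregman projections.** The case $s=0$ of our identity (5) follows from the classical Pythagorean and three-point identities (Csiszár, 1975; Chen & Teboulle, 1993). Mohri et al. (2025) apply such projections to coherence constraints. For a softmax fit, these identities control the Kullback–Leibler divergence in the direction opposite to the risk. Reversing it twice with bounded-ratio comparisons (Yang & Barron, 1999) loses a product of two log-ratios, one of which belongs to the unpenalized fit. Theorem 4.2 loses only one and identifies its constant.

**Cost of tuning.** Kneip (1994) analyzes ordered linear smoothers, and Bellec & Yang (2020) show that aggregating them costs a constant multiple of the noise variance. These results assume Gaussian noise and a fixed design. They need no development data, so ours do not imply them. Mourtada et al. (2023) give local aggregation bounds for squared loss and note that the Bellec–Yang argument appears to rely on the ordered spectral structure. For nonlinear fits, the validation bounds of Feng & Simon (2019) contain logarithms of the sample size, the coefficient range and a Lipschitz constant. They also have either a square-root term or a leading constant above one. To our knowledge, Theorem 4.3 is the first constant-cost guarantee for an entire cross-entropy path.

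**Aggregation tools.** Our tuning procedure combines existing ideas: chaining of robust mean estimates (Bartl & Mendelson, 2025), averaging with a preliminary estimate (Audibert, 2007), and progressive mixtures (Barron, 1987; Catoni, 2004). The squared-loss update uses the quadratic factor of Catoni (2012) and an offset in the style of Q-aggregation (Dai et al., 2012). Lemma 4.1 supplies the geometry these tools require.

## 3 PRELIMINARY STUDY

We first test whether SIGMA's samplewise inequality can hold unchanged under cross-entropy.

**Diagnostic.** Take three classes with true probabilities proportional to $(2,1,2e^{-2b})$, where $b$ is large. Suppose the equivariant predictors are proportional to $(2e^{-\theta},1,2e^{\theta-2b})$, so that $\theta=0$ is correct. Suppose each class is observed once.

**Findings.** The unrestricted fit is uniform, and its excess cross-entropy tends to $\frac23\ln2$. The equivariant fit equalizes the first and third probabilities, giving $\theta=b$. Its excess cross-entropy is $\frac23b+O(1)$. A correct constraint has therefore multiplied the excess risk by about $b/\ln2$. Appendix B.5 realizes this example in the paired model.

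**Implication.** A samplewise theorem for cross-entropy must allow a factor above one. We show that this example is asymptotically the worst case.

## 4 METHOD

### 4.1 PAIRED FIXED-FEATURE MODEL

**Views and losses.** Let the columns of $Q\in\mathbb R^{m\times(m-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Input $i$ has a design $A_i\in\mathbb R^{(m-1)\times d}$ and a response $t_i$. It also has aligned edited designs $B_{ie}$, with $e$ drawn from a finite label-independent law. The two losses are

$$\ell(z,t)=\tfrac12\|z-t\|^2\qquad\text{and}\qquad \ell(z,t)=\ln\sum_c e^{(Qz)_c}-z^\top t .$$

The second is cross-entropy when $t=Q^\top\mathbf e_Y$ for a label $Y$. At a design $X$, the predicted distribution is $q_w=\operatorname{softmax}(QXw)$. Define

$$L(w)=\frac1{2n}\sum_i\mathbb E_e\big[\ell(A_iw,t_i)+\ell(B_{ie}w,t_i)\big],\tag{1}$$

$$S=\frac1{2n}\sum_i\mathbb E_e\big[A_i^\top A_i+B_{ie}^\top B_{ie}\big],\qquad C=\frac1{4n}\sum_i\mathbb E_e(B_{ie}-A_i)^\top(B_{ie}-A_i).$$

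**Regularization path.** Write $\|w\|_C^2=w^\top Cw$ and set

$$w_\tau=\arg\min_w\Big\{L(w)+\frac\tau2\|w\|_C^2\Big\},\qquad w_\infty=\arg\min_{Cw=0}L(w).\tag{2}$$

SIGMA's squared-loss proxy has $\tau=4\lambda$. Its cross-entropy objective, with scores linear in $w$, has $\tau=4\lambda/m$. Paired supervision is $w_0$.

We assume throughout that $L$ is twice continuously differentiable, has a positive definite Hessian, and attains its minimum. For (1), this means that $S\succ0$ and the baseline $w_0$ exists. Lemma 4.1, Theorem 4.2(a) and Theorem 4.3 hold for every such $L$ and every $C\succeq0$. In particular, they allow weight decay.

**Excess risk.** Let $D(w,w')=L(w)-L(w')-\nabla L(w')^\top(w-w')$. For (1), let $w^\dagger$ minimize the expected loss $\bar L=\mathbb EL$. Since $L-\bar L$ is affine,

$$\mathcal E(w):=\bar L(w)-\bar L(w^\dagger)=D(w,w^\dagger).$$

Under squared loss, $D(w,w')=\frac12\|w-w'\|_S^2$. Under cross-entropy, $D(w,w')$ is the average of $\mathrm{KL}(q_{w'}\|q_w)$ over the views.

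### 4.2 A SUPERADDITIVE DIVERGENCE ALONG THE PATH

For $0\le s<u\le\infty$, define

$$\Lambda(s,u)=D(w_u,w_s)+\frac su\,D(w_s,w_u),\tag{3}$$

and set $\Lambda=0$ on the diagonal. This quantity depends only on the training data.

**Lemma 4.1** (Superadditivity). *The path and $\Lambda$ are continuous, and for $0\le s\le\tau\le u\le\infty$,*

$$\Lambda(s,u)\ge\Lambda(s,\tau)+\Lambda(\tau,u).\tag{4}$$

For ordered linear smoothers, squared distances satisfy (4) because every spectral coordinate is monotone (Bellec & Yang, 2020, proof of Lemma 5.2). Here no such coordinates are needed. Appendix B.1 gives the proof.

### 4.3 RISK REDUCTION UNDER EQUIVARIANCE

For cross-entropy, let $\beta_\tau$ be the maximum of $|\ln(q_{w_\tau}(c)/q_{w^\dagger}(c))|$ over training views and classes. We read $\tau\|w_\tau\|_C^2$ as zero at $\tau=\infty$.

**Theorem 4.2** (Samplewise guarantees beyond squared loss). *Suppose $Cw^\dagger=0$. The following statements hold for every realization of the responses for which $w_0$ exists.*

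*(a) For $0\le s<u<\infty$,*

$$D(w^\dagger,w_s)-D(w^\dagger,w_u)=\frac{u\,\Lambda(s,u)+\|uw_u-sw_s\|_C^2}{u-s}.\tag{5}$$

*The function $\tau\mapsto D(w^\dagger,w_\tau)$ is strictly decreasing on $[0,\infty]$ if $Cw_0\ne0$, and constant otherwise.*

*(b) Under cross-entropy, simultaneously for all $\tau\in[0,\infty]$,*

$$\mathcal E(w_\tau)+\tau\|w_\tau\|_C^2\le\min\Big\{e^{\beta_\tau}-\beta_\tau,\ 1+\frac{\beta_\tau}{\ln2}\Big\}\,\mathcal E(w_0).\tag{6}$$

Appendix B.2 proves both parts.

**Recovering the squared-loss theorem.** Under squared loss $D$ is symmetric, so (a) gives SIGMA's samplewise inequality. Since $\mathbb E\|w_0\|_C^2=\operatorname{tr}[C\operatorname{Cov}(w_0)]$, it also gives SIGMA's criterion for strict improvement.

**Strict improvement in cross-entropy.** By (6), the penalty lowers the excess cross-entropy whenever

$$\tau\|w_\tau\|_C^2>(e^{\beta_\tau}-1-\beta_\tau)\,\mathcal E(w_0).\tag{7}$$

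The factor on the right is of second order in $\beta_\tau$. Corollary B.1 shows that the analogue of SIGMA's trace criterion makes (7) hold with probability tending to one.

### 4.4 ADAPTATION TO MISMATCH

We now drop equivariance and condition on the training set. Let $P$ be a test law for a design–response pair $(X,t)$, with finite $T=\mathbb EX^\top X$ and risk $R(w)=\mathbb E\,\ell(Xw,t)$. Its inputs may be new, its labels may be deterministic, and the model may be misspecified. For a general probabilistic predictor, $R$ denotes the expected negative log-probability of the label.

Let $W$ be the convex hull of the path. Suppose $\chi\ge1$ and $\sigma>0$ satisfy, for all $w\in W$,

$$\chi^{-1}T\preceq\nabla^2L(w)\preceq\chi T,\qquad \nabla^2R(w)\succeq\chi^{-1}T,\qquad \mathbb E\big[\|\nabla_z\ell(Xw,t)\|^2\mid X\big]\le\sigma^2.\tag{8}$$

Because $W$ is compact, a finite $\chi$ exists whenever $T\succ0$. Under cross-entropy we take $\sigma^2=2$, which is always valid. Under squared loss, $\sigma^2$ bounds a conditional second moment of the residual.

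**Theorem 4.3** (Oracle inequality for the whole path). *Given $N\ge7$ independent development examples from $P$, the procedure in Appendix A returns a predictor $\hat f$ with*

$$\mathbb E\,R(\hat f)\le\min_{0\le\tau\le\infty}R(w_\tau)+\frac{\sigma^2\,(255+84\ln\chi)}{\lfloor N/7\rfloor}.\tag{9}$$

*The procedure uses $\sigma$ but not $\chi$ or $T$. It returns a weight vector in $W$ under squared loss, and a mixture of the $q_w$, $w\in W$, under cross-entropy.*

Appendices B.3–B.4 give the proof.

**Size of $\chi$.** In SIGMA's setting, $P$ draws a training view and a fresh response. Then $T=S$, and $\chi=1$ under squared loss. The minimum in (9) is taken after the training noise is realized. The procedure therefore obtains at least the net gain of the best fixed coefficient, up to $O(\sigma^2/N)$, without knowing the bias.

For cross-entropy, suppose $\chi_0^{-1}T\preceq S\preceq\chi_0T$. Suppose also that every path predictor gives each class probability at least $\delta$ on training and test designs. Log-concavity extends this bound to $W$, so the score Hessian lies between $\delta I$ and $I$ there. Thus $\chi=\chi_0/\delta$ is valid.

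## 5 LOWER BOUNDS

**Theorem 5.1** (The constant $1/\ln2$ is optimal). *There is a sequence of correctly specified cross-entropy models (1), with $m=d=3$ and $Cw^\dagger=0$, and label realizations of positive probability, such that $\beta_\infty\to\infty$ and*

$$\frac{\mathcal E(w_\infty)}{\mathcal E(w_0)}=(1+o(1))\frac{\beta_\infty}{\ln2}.$$

By continuity, the same holds at sufficiently large finite coefficients.

**Theorem 5.2** (The tuning cost is optimal). *There is an absolute constant $c>0$ with the following property. Fix either loss, $\chi\ge36$ and $N\ge1$. For each statement below, there are a binary training set of the form (1) and finitely many test laws satisfying (8) with $\sigma^2=2$ for which it holds.*

*(a) Every procedure has $\mathbb ER(\hat f)-\min_\tau R(w_\tau)\ge c\min\{1,(\ln\chi)/N\}$ under one of the laws.*

*(b) Every procedure that returns a path point has $\mathbb ER(w_{\hat\tau})-\min_\tau R(w_\tau)\ge c/\sqrt N$ under one of the laws.*

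Part (a) matches (9) whenever $N\ge\max\{7,\ln\chi\}$. Part (b) shows that selecting one coefficient, as SIGMA does, cannot attain this rate. It places the known weakness of selection rules (Juditsky et al., 2008) on a consistency path. Appendices B.5–B.6 give the proofs.

## 6 CONCLUSION

Under cross-entropy, a correct consistency penalty contracts the reverse divergence and controls the excess risk up to a factor with sharp leading constant. Under mismatch, the best gain on the path can be obtained at a cost of order $(1+\ln\chi)/N$. These results concern fixed features. The tuning guarantee requires development data from the test law, and we have not optimized its constants or running time. Extending Lemma 4.1 to learned features remains open.

## A TECHNICAL DETAILS

Put $p=\lfloor N/7\rfloor$ and $\Delta=\sigma^2/p$. Write $f_w(X,t)=\ell(Xw,t)$ and $Pg=\mathbb Eg(X,t)$. Ties are broken in a fixed order.

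### A.1 PARTITIONING THE PATH

**Root cells.** Start at $\tau_0=0$. If $\Lambda(\tau_{j-1},\infty)\le\Delta$, set $\tau_j=\infty$ and stop. Otherwise, use continuity to choose $\tau_j$ with $\Lambda(\tau_{j-1},\tau_j)=\Delta$. By (4), this produces at most $1+\Lambda(0,\infty)/\Delta$ cells $I_j=[\tau_{j-1},\tau_j]$. These cells have depth zero.

**Refinement.** Split each cell $[s,u]$ at a point $\tau$ with $\Lambda(s,\tau)=\Lambda(\tau,u)$, and repeat. Such a point exists by the intermediate value theorem. By (4), every subinterval of a depth-$k$ cell has $\Lambda\le2^{-k}\Delta$.

### A.2 THE TUNING PROCEDURE

Form seven disjoint development blocks of size $p$. Let $\hat Pg$ be the median of the empirical means of $g$ on blocks 1–3. Define $\hat P'g$ in the same way on blocks 4–6. Both operations commute with multiplication by a real scalar.

1. **Representatives.** Let $H=\lceil\log_2p\rceil$. For each cell $I$, consider the chains $I=J_0\supseteq\dots\supseteq J_H$ of successive children. Let $z_l$ be the path point at the left endpoint of $J_l$. Choose the chain minimizing $\sum_{l=1}^H\hat P(f_{z_l}-f_{z_{l-1}})$, and set $v_I=z_H$.

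2. **Anchor.** Write $v_j=v_{I_j}=w_{s_j}$ with $s_j\in I_j$. For $i\le j$, put $r_{ij}=r_{ji}=1+\Lambda(s_i,s_j)/\Delta$. Choose
$$\hat\jmath\in\arg\min_i\max_j\ r_{ij}^{-7/8}\,\hat P'(f_{v_i}-f_{v_j}).$$

3. **Prior.** Let $\nu_j=1/[3(1+|j-\hat\jmath|)^2]$. Give weight $\nu_j/2$ to the midpoint $(v_{\hat\jmath}+v_j)/2$. For each $k\ge0$, give weight $4^{-k-1}\nu_j$ to the representative of each depth-$k$ cell descending from $I_j$. The total weight is $\sum_j\nu_j<1$. Normalize it to a probability $\pi$, which only increases each weight.

4. **Mixture.** Start from $\pi_1=\pi$. On the $i$th example of block 7, update $\pi_{i+1}(v)\propto\pi_i(v)h_i(v)$, with $h_i$ defined below.

Under cross-entropy, use $h_i(v)=q_v(Y_i\mid X_i)$. Return the average of $\bar q_i=\sum_v\pi_i(v)q_v$ over $i=1,\dots,p$.

Under squared loss, put $\bar w_i=\sum_v\pi_i(v)v$ and $\eta=1/(2\sigma^2)$, and use

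$$g_i(v)=[X_i(v-\bar w_i)]^\top\big[X_i(\tfrac34\bar w_i+\tfrac14v)-t_i\big],\qquad h_i=1-\eta g_i+\tfrac12\eta^2g_i^2\ge\tfrac12.$$

Return the average of $\bar w_1,\dots,\bar w_p$.

The candidate family is countable. If a bound on $\chi$ is known, candidates of depth at most $\lceil\log_2\chi\rceil$ suffice, and the family is finite.

## B THEORETICAL ANALYSIS AND PROOFS

**Proof roadmap.** Stationarity expresses a rescaled $\Lambda$ as an additive term minus a subadditive term, which proves Lemma 4.1. A scalar inequality for log-probability ratios gives (6). For tuning, superadditivity limits the number of cells near the optimum. If the anchor is close to the optimum, the prior gives a good representative enough weight. If it is far away, a midpoint gains enough from curvature to pay for its own weight.

### B.1 GEOMETRY OF THE PATH

*Proof of Lemma 4.1.* A finite convex function on $\mathbb R^d$ with a unique minimizer has compact sublevel sets. Hence all minimizers in (2) exist and are unique. For finite $\tau$,

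$$L(w_\tau)+\tfrac\tau2\|w_\tau\|_C^2\le L(w_\infty),\qquad\nabla L(w_\tau)=-\tau Cw_\tau.$$

The path is therefore bounded. At a finite coefficient, every limit point satisfies the stationarity equation, which gives continuity. As $\tau\to\infty$, every limit point lies in $\ker C$ and has loss at most $L(w_\infty)$, so it equals $w_\infty$. Continuity of $\Lambda$ follows. At the diagonal, use $0\le\Lambda(s,u)\le D(w_u,w_s)+D(w_s,w_u)$.

For $0\le s<u<\infty$, stationarity gives

$$\begin{aligned}D(w_u,w_s)&=L(w_u)-L(w_s)+s\,w_s^\top C(w_u-w_s),\\ D(w_s,w_u)&=L(w_s)-L(w_u)+u\,w_u^\top C(w_s-w_u).\end{aligned}$$

Multiply the first line by $u$ and the second by $s$, and add:

$$\frac{u\,\Lambda(s,u)}{u-s}=L(w_u)-L(w_s)-\frac{su}{u-s}\|w_u-w_s\|_C^2.\tag{B.1}$$

For $0<s<\tau<u<\infty$, the triangle and Cauchy–Schwarz inequalities give

$$\frac{\|w_u-w_s\|_C^2}{1/s-1/u}\le\frac{\|w_\tau-w_s\|_C^2}{1/s-1/\tau}+\frac{\|w_u-w_\tau\|_C^2}{1/\tau-1/u}.$$

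The loss differences in (B.1) telescope, so

$$\frac{\Lambda(s,u)}{1-s/u}\ge\frac{\Lambda(s,\tau)}{1-s/\tau}+\frac{\Lambda(\tau,u)}{1-\tau/u}.$$

The numerators are nonnegative, and $1-s/u$ is the largest denominator. This proves (4). The boundary cases follow by continuity. □

### B.2 SAMPLEWISE RISK BOUNDS

*Proof of Theorem 4.2(a).* Stationarity and $Cw^\dagger=0$ give

$$D(w^\dagger,w_\tau)=L(w^\dagger)-L(w_\tau)-\tau\|w_\tau\|_C^2.$$

Subtract the values at $s$ and $u$. Equation (5) then follows from (B.1) and the expansion

$$u\|w_u\|_C^2-s\|w_s\|_C^2+\frac{su}{u-s}\|w_u-w_s\|_C^2=\frac{\|uw_u-sw_s\|_C^2}{u-s}.$$

The right side of (5) is positive unless $w_s=w_u$. In that case stationarity gives $(u-s)Cw_s=0$. Hence $\nabla L(w_s)=0$, so $w_s=w_0$ and $Cw_0=0$. Conversely, $Cw_0=0$ makes the path constant. Continuity extends the monotonicity to $\tau=\infty$. □

*Proof of Theorem 4.2(b).* Write $\beta=\beta_\tau$. Let $\langle\cdot\rangle$ average over the views, with their weights in (1), and over a class drawn from $q_{w^\dagger}$. Put

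$$x=\ln\frac{q_{w_\tau}}{q_{w^\dagger}},\qquad y=\ln\frac{q_{w_0}}{q_{w^\dagger}},\qquad\phi(x)=e^x-1-x.$$

Then $|x|\le\beta$, $\mathcal E(w_\tau)=\langle\phi(x)\rangle$ and $\mathcal E(w_0)=\langle\phi(y)\rangle$. At a view with design $X$, the vector $x$ differs from $QX(w_\tau-w^\dagger)$ by a multiple of $\mathbf 1$. Therefore

$$\langle x(e^y-e^x)\rangle=[\nabla L(w_0)-\nabla L(w_\tau)]^\top(w_\tau-w^\dagger)=\tau\|w_\tau\|_C^2.\tag{B.2}$$

At $\tau=\infty$ the value is zero, because $\nabla L(w_\infty)\perp\ker C$.

For $K>\beta$, define $G_K(x)=K\ln(1-x/K)+xe^x$. The logarithmic term is the test function familiar from the dual formula for a KL projection under a mean constraint (Honda & Takemura, 2010). Applying $\ln v\le v-1$ to $v=e^y(1-x/K)$ gives

$$K\phi(y)\ge G_K(x)+x(e^y-e^x).$$

Averaging and using (B.2) yields

$$K\,\mathcal E(w_0)\ge\langle G_K(x)\rangle+\tau\|w_\tau\|_C^2.\tag{B.3}$$

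We have $G_K(0)=\phi(0)=0$ and

$$(G_K-\phi)'(x)=x\Big(e^x-\frac1{K-x}\Big).$$

Thus $G_K\ge\phi$ on any interval containing zero on which $x+e^{-x}\le K$. By convexity and $\sinh\beta\ge\beta$, the maximum of $x+e^{-x}$ on $[-\beta,\beta]$ is $e^\beta-\beta$. Taking this value of $K$ in (B.3) proves the first bound in (6).

For $\beta\le3/2$, the second bound follows from the first. Indeed, $e^\beta-\beta\le1+\beta/\ln2$ holds at both endpoints, and hence throughout by convexity.

For $\beta>3/2$, take $K=\beta+\ln2>2$. We claim that $G_K\ge(\ln2)\phi$ on $[-\beta,\beta]$.

- If $0\le x\le\beta$, then $x+e^{-x}\le\beta+e^{-\beta}\le K$, so $G_K(x)\ge\phi(x)$.
- If $x=-a$ with $\ln2\le a\le\beta$, concavity and $a\le K$ give $K\ln(1+a/K)\ge a\ln2$. Since $(e^a-1)/a$ is increasing, $ae^{-a}\le(1-e^{-a})\ln2$. Subtracting gives $G_K(-a)\ge(\ln2)\phi(-a)$.
- If $x=-a$ with $0\le a\le\ln2$, use $\ln(1+v)\ge v-v^2/2$ and $e^{-a}\le1-a+a^2/2$. They give
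$$G_K(-a)\ge a^2\Big(1-\frac1{2K}-\frac a2\Big)\ge0.4\,a^2\ge(\ln2)\,\phi(-a).$$

Insert the claim in (B.3) and divide by $\ln2<1$. □

**Corollary B.1** (The trace criterion under cross-entropy). *Repeat each design point $k$ times with independent labels. Let $V$ be the covariance of the Gaussian limit of $\sqrt k(w_0-w^\dagger)$. If $Cw^\dagger=0$ and $\operatorname{tr}(CV)>0$, then for every fixed $0<\tau<\infty$, condition (7) holds with probability tending to one.*

*Proof.* Write $\nabla L=\nabla\bar L-\xi_k$ and $J=\nabla^2\bar L(w^\dagger)$. By the central limit theorem, $\sqrt kJ^{-1}\xi_k$ converges in law to a centered Gaussian vector $G$. The inverse function theorem shows that $w_0$ exists with probability tending to one. It also gives, for each fixed $\tau\ge0$,

$$w_\tau-w^\dagger=(J+\tau C)^{-1}\xi_k+o_P(k^{-1/2}).$$

Thus $\operatorname{Cov}G=V$, and the right side of (7) is $O_P(k^{-2})$. The left side, multiplied by $k$, converges in law to $\tau\|Z\|_C^2$, where $Z=(J+\tau C)^{-1}JG$. If $CZ=0$, then $Z=G$ and $CG=0$. This has probability zero because $\operatorname{tr}(CV)>0$. □

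### B.3 ESTIMATION AND AGGREGATION LEMMAS

Taylor's formula and (8) give

$$\frac1{2\chi}\|w_s-w_u\|_T^2\le\Lambda(s,u)\le\chi\|w_s-w_u\|_T^2.$$

Integrating the loss gradient along a segment in $W$ and applying Cauchy–Schwarz gives $P(f_w-f_{w'})^2\le\sigma^2\|w-w'\|_T^2$. Since $\sigma^2=p\Delta$,

$$P(f_{w_s}-f_{w_u})^2\le2\chi p\Delta\,\Lambda(s,u).\tag{B.4}$$

The lower bound on $\nabla^2R$ gives

$$R\Big(\frac{w_s+w_u}2\Big)\le\frac{R(w_s)+R(w_u)}2-\frac{\Lambda(s,u)}{8\chi^2}.\tag{B.5}$$

**Lemma B.2** (Median of three). *For a finite family of square-integrable functions $g_j$,*

$$\mathbb E\max_j|\hat Pg_j-Pg_j|\le\frac2{\sqrt p}\Big(\sum_j(Pg_j^2)^2\Big)^{1/4}.$$

*Proof.* If the median errs by more than $z$, at least two block means do. By independence and Chebyshev's inequality, this has probability at most $3(Pg_j^2)^2/(p^2z^4)$. The maximum therefore has tail at most $\min\{1,(a/z)^4\}$, where $a^4=3p^{-2}\sum_j(Pg_j^2)^2$. The integral of this tail is $4a/3$, and $\frac43\,3^{1/4}<2$. □

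**Lemma B.3** (Quality of representatives). *For a fixed cell $I$ of depth $k$,*

$$\mathbb E\,R(v_I)-\min_{\tau\in I}R(w_\tau)\le40\,\Delta\sqrt{\chi2^{-k}}.$$

*Proof.* Put $a=\Delta\sqrt{2\chi2^{-k}}$. A left child shares its parent's left endpoint, so the chains have at most $2^{l-1}$ nonzero increments at step $l$. By (B.4), each has second moment at most $pa^22^{-(l-1)}$. Lemma B.2 bounds their expected largest estimation error by $2a\,2^{-(l-1)/4}$.

The true increments along a chain sum to $R(z_H)-R(z_0)$. The selected endpoint thus exceeds the best endpoint in risk by at most twice the sum of these largest errors.

A minimizer over $I$ lies in some depth-$(k+H)$ descendant. By (B.4), the risk at that cell's left endpoint exceeds the minimum by at most $a\sqrt{p2^{-H}}\le a$. The total expected excess is at most

$$a\Big(1+\frac4{1-2^{-1/4}}\Big)\le40\,\Delta\sqrt{\chi2^{-k}}.\qquad\square$$

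**Lemma B.4** (Progressive mixture). *Conditionally on blocks 1–6, every candidate $v$ satisfies*

$$\mathbb E\,R(\hat f)\le R(v)+2\Delta\ln\frac1{\pi(v)}.$$

*Proof.* Let $Z_i=\sum_v\pi_i(v)h_i(v)$. The updates telescope, giving

$$\sum_{i=1}^p\ln Z_i\ge\ln\pi(v)+\sum_{i=1}^p\ln h_i(v).\tag{B.6}$$

Under cross-entropy, taking expectations gives $\sum_i\mathbb ER(\bar q_i)\le pR(v)+\ln(1/\pi(v))$. Convexity and $1/p\le2\Delta$ finish this case.

Under squared loss, condition on the past and put $d_v=\|v-\bar w_i\|_T^2$. Since $\frac34\bar w_i+\frac14v\in W$,

$$Pg_i(v)=\nabla R(\bar w_i)^\top(v-\bar w_i)+\tfrac14d_v=R(v)-R(\bar w_i)-\tfrac14d_v,\qquad\tfrac12\eta^2Pg_i(v)^2\le\tfrac14\eta d_v.$$

The gradient term averages to zero under $\pi_i$. Hence $PZ_i\le1$, and $P\ln Z_i\le0$ by Jensen's inequality.

The identity $(1-x+x^2/2)(1+x+x^2/2)=1+x^4/4$ implies $\ln(1-x+x^2/2)\ge-x-x^2/2$. Therefore $P\ln h_i(v)\ge\eta[R(\bar w_i)-R(v)]$. Take expectations in (B.6), and use convexity and $1/(\eta p)=2\Delta$. □

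### B.4 THE ORACLE INEQUALITY

*Proof of Theorem 4.3.* Let $\tau^*$ minimize $R(w_\tau)$, with value $R^*$, and let $I_{j^*}$ be a root cell containing it. Put $\xi=(R(v_{j^*})-R^*)/\Delta$. Then $\xi\ge0$, and Lemma B.3 gives $\mathbb E\xi\le40\sqrt\chi$.

**The anchor.** For $i\ne j$, there are $|i-j|-1$ root cells between $I_i$ and $I_j$, each with $\Lambda=\Delta$. Lemma 4.1 gives

$$r_{ij}\ge\max\{1,|i-j|\}.\tag{B.7}$$

Define

$$g_j=\frac{f_{v_j}-f_{v_{j^*}}}{\Delta\,r_{jj^*}^{7/8}},\qquad U=\max_j|\hat P'g_j-Pg_j|.$$

Here $g_{j^*}=0$, and (B.4) gives $Pg_j^2\le2\chi p\,r_{jj^*}^{-3/4}$. Apply Lemma B.2 conditionally on blocks 1–3 and use (B.7):

$$\mathbb EU\le2\sqrt{2\chi}\Big(2\sum_{l\ge1}l^{-3/2}\Big)^{1/4}\le5\sqrt\chi.$$

Every $v_j$ lies on the path, so $R(v_{j^*})-R(v_j)\le\Delta\xi$. The anchor criterion at $j^*$ is thus at most $\Delta(\xi+U)$, and the same bound holds at its minimizer $\hat\jmath$. With $r=r_{\hat\jmath j^*}$, we obtain

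$$R(v_{\hat\jmath})-R(v_{j^*})\le\Delta(\xi+2U)\,r^{7/8}.\tag{B.8}$$

Equation (B.7) also gives $\nu_{j^*}\ge1/(12r^2)$.

By Lemma B.4, it suffices to bound the expected infimum over candidates of

$$F(v)=\frac{R(v)-R^*}\Delta+2\ln\frac1{\pi(v)}.$$

**A distant anchor.** Put $M=\frac32\xi+U+9$, so that $\mathbb EM\le74\sqrt\chi$. For the midpoint $v=(v_{\hat\jmath}+v_{j^*})/2$, equations (B.5) and (B.8) give

$$F(v)\le\Big(\frac32\xi+U\Big)r^{7/8}-\frac{r-1}{8\chi^2}+2\ln(24r^2)\le Mr^{7/8}-\frac r{8\chi^2}.$$

The last step uses $r\ge1$, $2\ln24+\frac18<7$ and $4\ln r\le2r^{7/8}$. Hence $F(v)\le0$ when $r\ge(8\chi^2M)^8$.

**A nearby anchor.** Let $k=\lceil\log_2\chi\rceil$, and fix a depth-$k$ descendant $I$ of $I_{j^*}$ containing $\tau^*$. This cell does not depend on the development data. By Lemma B.3, the nonnegative variable $\xi'=(R(v_I)-R^*)/\Delta$ has mean at most $40$. Since $4^{k+1}\le16\chi^2$, we have $\pi(v_I)\ge1/(192\chi^2r^2)$. When $r<(8\chi^2M)^8$, it follows that

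$$F(v_I)\le\xi'+2\ln(192\chi^2)+32\ln(8\chi^2M).$$

The right side is nonnegative, so it bounds $\inf_vF(v)$ in both cases. By Jensen's inequality, its mean is at most

$$40+2\ln(192\chi^2)+32\ln(592\chi^{5/2})\le255+84\ln\chi.\qquad\square$$

### B.5 SHARPNESS OF THE SAMPLEWISE FACTOR

*Proof of Theorem 5.1.* Write $w=(\kappa,\theta,\alpha)$. We specify logit vectors, and applying $Q^\top$ gives the designs. Three inputs have the following logits in their two views:

$$\kappa(\ln2,\,0,\,\ln2-2b)+\theta(-1,0,1)+(1\mp\epsilon)\,\alpha\,(0,1,0).$$

Another $4k$ inputs have logits $\kappa(\ln2,0,0)$ in both views. For $\epsilon>0$, we have $S\succ0$ and $\ker C=\{\alpha=0\}$.

Draw labels from $w^\dagger=(1,0,0)$. Consider the realization in which the first three labels are $1,2,3$ and the remaining labels have proportions $2:1:1$. It has positive probability. On the first three inputs, $q_{w^\dagger}\propto(2,1,2e^{-2b})$.

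**The constrained fit.** This fit does not depend on $\epsilon$. It minimizes $kF_1(\kappa)+F_2(\kappa,\theta)$. Here $F_1\ge0$ is coercive and vanishes only at $1$, and $F_2\ge0$ is the loss on the first three inputs. The function $F_2(1,\cdot)$ is uniquely minimized where classes 1 and 3 have equal probability, which is at $\theta=b$.

Comparison with $(1,b)$ shows that the fitted $\kappa$ tends to $1$ as $k\to\infty$ and that $F_2\le F_2(1,b)$ at the fit. The latter bound keeps $\theta$ bounded and forces $\theta\to b$. The limiting prediction is proportional to $(2e^{-b},1,2e^{-b})$. For each $b$, we may therefore choose $k$ so that, as $b\to\infty$,

$$\beta_\infty=b+O(1),\qquad n\,\mathcal E(w_\infty)\ge2b-O(1).$$

**The unpenalized fit.** At $\epsilon=0$, the point $(1,b,\ln2-b)$ reproduces the empirical label frequencies in both groups, so it is the unique minimizer. As $\epsilon\to0$, the convex losses converge locally uniformly. Their minimizers thus exist for small $\epsilon$ and converge to this point. Choose $\epsilon$ after $b$ and $k$ to obtain

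$$n\,\mathcal E(w_0)=3\,\mathrm{KL}\big((\tfrac23,\tfrac13,0)\,\|\,(\tfrac13,\tfrac13,\tfrac13)\big)+o(1)=2\ln2+o(1).$$

This gives the lower bound on the ratio, and (6) gives the matching upper bound. □

### B.6 SHARPNESS OF THE TUNING COST

*Proof of Theorem 5.2.* We use the testing arguments of Assouad and Le Cam (see Tsybakov, 2009).

**Binary responses.** For $m=2$, responses are $\pm1/\sqrt2$. Up to a constant, both losses equal $\Phi(z)-zt$, with $\Phi(z)=z^2/2$ or $\Phi(z)=\ln(2\cosh(z/\sqrt2))$. The function $\psi=\Phi'$ is odd and satisfies $0.4\le\psi'\le1$ on $[-\frac12,\frac12]$.

For $z$ in this interval, let $\mathsf B_z$ be the response law with mean $\psi(z)$. Bounding KL by the chi-square divergence gives

$$\mathrm{KL}(\mathsf B_z\|\mathsf B_{z'})\le4(z-z')^2.$$

Under $\mathsf B_z$, a prediction with mean $\mu$ has excess loss at least $\frac12(\mu-\psi(z))^2$. For cross-entropy, this follows from Pinsker's inequality.

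**A staircase path.** For each $j=1,\dots,d$, take equally many training inputs with $A=(1-\epsilon^j)\mathbf e_j^\top$ and $B=(1+\epsilon^j)\mathbf e_j^\top$. Give each group the average response $\psi(\gamma)$. This is possible for a dense set of $\gamma\in(0,\frac14]$. Coordinate $j$ of $w_\tau$ is the solution $z$ of

$$\tfrac12\sum_\pm(1\pm\epsilon^j)\,\psi\big((1\pm\epsilon^j)z\big)+\tau\epsilon^{2j}z=\psi(\gamma).$$

Let $\epsilon\to0$ with the other quantities fixed. As $\tau$ increases, this coordinate decreases continuously from $\gamma+o(1)$ to zero. It equals $\gamma+o(1)$ when $\tau\epsilon^{2j}\le\epsilon$, and $o(1)$ when $\tau\epsilon^{2j}\ge1/\epsilon$. At any $\tau$, at most one coordinate lies between these regimes.

The path therefore converges in Hausdorff distance to the polygonal line through

$$\mathbf s^j=\gamma\sum_{i>j}\mathbf e_i,\qquad j=0,\dots,d.$$

For small $\epsilon$, we also have $(3d)^{-1}I\preceq\nabla^2L\preceq(2/d)I$ on $W$. The test laws below do not depend on $\epsilon$, which is chosen last.

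**Part (a).** Set $k=\min\{N,\lfloor\log_4(\chi/9)\rfloor\}\ge1$ and $d=2^k$. Choose an attainable $\gamma$ with $k/(40N)\le\gamma^2\le k/(20N)$. List $\{\pm1\}^k$ as $\omega^0,\dots,\omega^{d-1}$, put $\omega^d=0$, and define

$$x_l=\sum_{i=1}^d(\omega_l^{i-1}-\omega_l^i)\,\mathbf e_i,\qquad l=1,\dots,k.$$

Then $x_l^\top\mathbf s^j=\gamma\omega_l^j$ and $\|x_l\|^2\le4d$. Let $X$ equal each $x_l^\top$ with probability $1/(2k)$, and each $\mathbf e_i^\top/d$ with probability $1/(2d)$. For $j<d$, let $P_j$ draw the response from $\mathsf B_{X\mathbf s^j}$.

We have $(2d^3)^{-1}I\preceq T\preceq3dI$. For small $\epsilon$, all test scores on $W$ lie in $[-\frac12,\frac12]$. Thus (8) holds with $\sigma^2=2$, because $9d^2\le\chi$.

If $\omega^j$ and $\omega^{j'}$ differ in one coordinate, then

$$N\,\mathrm{KL}(P_j\|P_{j'})\le4N\Big(\frac{2\gamma^2}k+\frac{\gamma^2}{2d^2}\Big)\le\frac{10N\gamma^2}k\le\frac12.$$

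The two sample laws then have total variation distance at most $\frac12$. Under a uniform choice of $j$, the sign of the predicted mean at $x_l$ therefore differs from $\omega_l^j$ with probability at least $\frac14$. Each such error adds at least $\psi(\gamma)^2/(4k)$ to the risk. The average excess over the Bayes risk is at least

$$\frac{\psi(\gamma)^2}{16}\ge\frac{\gamma^2}{100}\ge\frac k{4000N}.$$

The Bayes predictor under $P_j$ is $\mathbf s^j$, so $\min_\tau R(w_\tau)$ tends to the Bayes risk as $\epsilon\to0$. Taking $\epsilon$ small proves (a).

**Part (b).** Take $d=2$ and fix an attainable $\gamma\in[\frac18,\frac14]$ independently of $N$. Let $X$ be uniform on $\{\mathbf e_1^\top,\mathbf e_2^\top\}$, and let the response be independent of $X$ with mean $\mu$. Then (8) holds with $\chi=3$ and $\sigma^2=2$. Up to a constant,

$$R(w)=\tfrac12[F(w_1)+F(w_2)],\qquad F(z)=\Phi(z)-\mu z.$$

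Put $\mu_0=(\Phi(\gamma)-\Phi(0))/\gamma$, which lies in $(0,\psi(\gamma))$. Consider $\mu=\mu_0\pm\zeta$ with $\zeta=c_1/\sqrt N$. For a small absolute $c_1>0$, both means lie in that interval, and the two sample laws have total variation distance at most $\frac12$.

Under either law, $F$ attains its minimum $F^*$ in $(0,\gamma)$. The smallest risks on the two staircase edges are $\frac12[F^*+F(\gamma)]$ and $\frac12[F^*+F(0)]$. Since $F(\gamma)-F(0)=\mp\gamma\zeta$, the two laws favor opposite edges, each by $\gamma\zeta/2$.

The edge nearest to the returned path point defines a test between the laws. Under one of them, this test errs with probability at least $\frac14$. The excess over the path minimum is always nonnegative, and on an error it is at least $\gamma\zeta/2-o(1)$. Taking $\epsilon$ small gives expected excess at least $\gamma\zeta/16$. □
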